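# A Single Looped ReLU Layer Is a Size-Optimal Programmable Computer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang, Sha, Shi, Song and Zhou showed that a looped 23-layer ReLU-MLP of width $n$, with $O(n\log n)$ parameters, emulates a SUBLEQ computer. Their construction uses $d$ loops for an instruction on $d$-bit words. We show that a single layer with $O(n)$ parameters executes a whole instruction in every loop, using integers of $O(d+\log n)$ bits. At $d$ loops per instruction, $O(n/\log n)$ parameters suffice. More generally, for every $L\ge1$ we determine, up to a constant factor, the smallest looped ReLU-MLP that executes one instruction every $L$ layers. For $M\ge 2L$ bits of memory and words of at most logarithmic length, its width and its parameter count are both
$$\Theta\Big(\frac{M/L}{\log (M/L)}\Big).$$
One looped layer attains this bound, even for self-modifying programs. The matching lower bound allows any depth, arbitrary real weights and unlimited precision.

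## 1 INTRODUCTION

A network that is applied repeatedly to its own output can act as a processor. The weights stay fixed, and the program and data are loaded into the state. Giannou et al. [GRS+23] built such a processor from a Transformer. It executes the single instruction SUBLEQ, which suffices for general-purpose computing [MP88].

Liang et al. [LSS+25] then removed attention. Their main theorem gives a 23-layer ReLU-MLP of width $n\ge k+3m\log n$ for a computer with $k$ data words and $m$ instructions. They point out that smaller networks may exist, which leads to the following question:

> *How small can a looped ReLU-MLP be if it has to run every program at a given speed?*

We answer it up to constant factors, in the following model.

**Definition 1.1 (ReLU-MLP).** A *layer* of width $w$ is a map $x\mapsto \mathsf{ReLU}(Wx+\mathbf b)$ on $\mathbb R^w$, where $\mathsf{ReLU}(x)_i=\max\{x_i,0\}$. A *ReLU-MLP* is a composition of layers, and a *loop* is one application of it. A layer has $w$ bias parameters and one parameter for each nonzero stored weight. As in [LSS+25, Section 6.1], matrices may be stored in factored form. If $W=AB$, we count the nonzero entries of $A$ and $B$.

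Executing SUBLEQ involves fetching an instruction, reading two operands, subtracting, writing and branching. Although these stages depend on one another, we overlap consecutive instructions so that each takes one layer in total.

| | Layers | Loops per instruction | Width | Parameters |
|---|---|---|---|---|
| [LSS+25] | 23 | $d$ | $n$ | $O(n\log n)$ |
| This paper, $L=1$ | 1 | 1 | $O(k+m)$ | $O(k+m)$ |
| This paper, $L=d$ | 1 | $d$ | $O(n/\log n)$ | $O(n/\log n)$ |

Our contributions are these.

- One looped layer of linear size executes one instruction per loop, after a start-up of at most three loops. This also holds when programs can rewrite their own instructions (Lemma 5.3).
- For every number $L$ of layers per instruction, one looped layer attains the optimal width and parameter count (Theorem 4.1).
- Optimality follows from a bound on sign patterns in which the number of queries is not multiplied by the depth (Lemma 5.5).

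**Roadmap.** Section 2 reviews earlier work, and Section 3 defines the machines and their emulation. Section 4 states the main result, and Section 5 explains its components. Section 6 discusses its scope, and Section 7 concludes. Full proofs are in the appendix.

## 2 RELATED WORK

**Neural Networks as Programmable Computers.** The closest works are [GRS+23] and [LSS+25]. Since then, Turkcan [Tur26] has enlarged the instruction set of the Transformer construction and reduced its depth. Norton [Nor26] has implemented self-modifying SUBLEQ in a threshold network with ternary weights. We are not aware of an earlier linear-size ReLU network that executes one random-access instruction per layer, or of a tight size bound for such emulators.

**Turing Completeness of Recurrent Networks.** Siegelmann and Sontag [SS95] simulate Turing machines in real time with a fixed saturated-linear network of unbounded precision. Bournez, Cohen and Wurm [BCW26] obtain Turing completeness for iterated ReLU networks of width four. Huang, Pang and Ye [HPY26] build a register machine from one ReLU layer, with a register array accessed by rotation. Memory access in these constructions is sequential. Our lower bound shows that constant width forces $\Omega(M)$ layers per random-access instruction.

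**Size and Time of Neural Memory.** Lynch, Musco and Parter [LMP17] study spiking networks that read one of $n$ input bits in $t\le\sqrt n$ rounds. They show that $O(n/t)$ auxiliary neurons suffice and that $\Omega(n/(t\log^2 n))$ are necessary. Following Koiran [Koi96], they treat the memory as the parameter of a function class, and so do we. Our memory is writable and real-valued, and the neurons that hold it are counted. Liang and Chen [LC26] prove sharp trade-offs between parameters and loops for approximating Lipschitz functions.

**Origins of the Techniques.** Bit extraction and layer-by-layer counting of activation patterns come from [BMM98, BHLM19]. Counting cells through a few of their defining constraints is familiar from real algebraic geometry [PR93]. Evaluating all outcomes of a test and selecting one afterwards is known in hardware design as Shannon decomposition with retiming [STE07]. A related device appears in [SS95]. We also use the standard processor techniques of prefetching and operand forwarding.

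## 3 PRELIMINARY

### 3.1 Notations

Logarithms have base 2, $[K]=\{0,\dots,K-1\}$, and $\mathbf 1[\cdot]$ is an indicator. Reading an array outside its range returns $0$. For $x\ge0$, put
$$\varphi(x)=\frac{x+4}{\log(x+4)},\qquad \Phi_L(K,e)=\min\{K,\ \varphi(Ke/L)\}.$$
The function $\varphi$ is increasing and at least 2, and $\varphi(cx)\le c\,\varphi(x)$ for $c\ge1$. Hence changing $K$, $e$ or $L$ by a constant factor changes $\Phi_L(K,e)$ by at most a constant factor. Since $\varphi(x)\ge(x+4)^{1/3}$, we also have
$$\varphi(x)\log\varphi(x)\ge x/3. \tag{1}$$

### 3.2 Key Concepts

Fix $d\ge2$. A *word* is an integer in $[-2^{d-1},2^{d-1}-1]$. We write $\operatorname{wrap}(u)$ for the word congruent to $u$ modulo $2^d$.

**Definition 3.1 (SUBLEQ Machines).** Both machines below have a program counter $p$ and an array $D$ of $k$ words.

- $\mathsf H(k,m,d)$, for $k,m\ge4$, is the machine of [LSS+25]. Its program consists of read-only arrays $P_a,P_b\in[k]^m$ and $P_c\in[m]^m$. It fetches $(a,b,c)=(P_a[p],P_b[p],P_c[p])$. Its address length is $\ell=\lceil\log\max\{k,m\}\rceil$.
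- $\mathsf V(k,d)$, for $8\le k\le2^{d-1}$, is the self-modifying machine. It fetches $(a,b,c)=(D[p],D[p+1],D[p+2])$. Its address length is $\ell=\lceil\log k\rceil$.

A step computes $v=\operatorname{wrap}(D[b]-D[a])$ and stores $v$ in $D[b]$ if $b\in[k]$. If $v\le0$, it sets $p\leftarrow c$. Otherwise it increases $p$ by 1 in $\mathsf H$ and by 3 in $\mathsf V$. Initially $p=0$ and the arrays are arbitrary.

A program halts by entering a self-loop. An instruction fetched beyond the end of memory is $(0,0,0)$ and jumps to $0$, so only finitely many configurations are reachable.

We store several cells in one number.

**Definition 3.2 (Packing).** The *code* of a data cell is its content plus $2^{d-1}$, and has $e=d$ bits. The code of a program cell is its content, and has $e=\ell$ bits. The *$g$-packing* of an array of $K$ cells consists of the *blocks*
$$Z[j]=\sum_{i\in[g]}2^{e(g-1-i)}\operatorname{code}(gj+i),\qquad j\in[\lceil K/g\rceil],$$
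where missing cells have code $0$. The packing is an affine function of the array.

Our constructions satisfy a strong notion of simulation, and our lower bound needs only a weak one.

**Definition 3.3 (Tracking and Emulation).** Let $x^{(\tau)}$ be the state of a looped ReLU-MLP after $\tau$ layers. Let $p_t$ be the program counter after $t$ steps. The network *tracks* the machine with $L$ layers per instruction and delay $\Delta$ if two conditions hold:

- The initial state is loaded cell by cell: $x^{(0)}=\sum_jE_j(\text{content of cell }j)$, for arbitrary fixed maps $E_j$ into $\mathbb R^w$.
- A fixed affine functional satisfies $|\operatorname{out}(x^{(\Delta+tL)})-p_t|<1/2$ for all initial arrays and all $t\ge0$.

It *emulates* the machine if, in addition, the loader is affine and a fixed affine map sends $x^{(\Delta+tL)}$ exactly to $p_t$ and fixed packings of all arrays after $t$ steps.

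## 4 MAIN RESULT

The optimal size has one term for each kind of memory:
$$S_L=\Phi_L(k,d)+\Phi_L(m,\ell)\quad\text{for }\mathsf H,\qquad\qquad S_L=\Phi_L(k,d)\quad\text{for }\mathsf V.$$

**Theorem 4.1 (Optimal Looped Computer, Informal Version of Theorem F.1).** *For either machine and every integer $L\ge1$, a one-layer ReLU-MLP with $O(S_L)$ parameters emulates the machine with $L$ loops per instruction and delay at most 3. Every looped ReLU-MLP that tracks the machine with $L$ layers per instruction and delay $O(L)$ has width $\Omega(S_L)$.*

**Corollary 4.2.** *For $\mathsf H$ and $n\ge k+3m\log n$, we have $S_1\le k+m$ and $S_d=O(n/\log n)$. For either machine, let $M$ be the number of memory bits, namely $kd+3m\ell$ or $kd$. If $d=O(\log k)$, then $S_L=\Theta(\varphi(M/L))$.*

For bounded $L$, the upper bound comes from prefetching and from postponing every decision by one loop. For large $L$, we pack the memory into $\mu$ numbers and decode about $\log\mu$ bits at a time. For the lower bound, we count the memories that can be distinguished by running at most two instructions.

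## 5 IMPLEMENT KEY FUNCTIONS

Sections 5.1–5.3 build the network that executes one instruction per loop. Section 5.4 trades speed for size, and Section 5.5 shows the limit of this trade.

### 5.1 Read, Write and Subtraction

A *gate* is a function $v(x)\,\mathbf 1[u(x)\ge0]$, where $u$ and $v$ are affine with integer coefficients. A map is *gated* if each output is a sum of gates. On bounded integers, a gate is a difference of two ReLUs. Reading, writing and subtracting words are all gated maps.

**Lemma 5.1 (Flowcharts, Informal Version of Lemma A.4).** *A flowchart whose nodes apply gated maps to bounded integers can be run at one node per loop by a single layer of proportional size.*

### 5.2 Conditional Branching

A test followed by an action that depends on it would ordinarily take two layers. We evaluate the test and all possible actions side by side. The next loop selects the correct result by shifting the thresholds of its own gates.

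**Lemma 5.2 (Deferred Branching, Informal Version of Lemma B.1).** *Suppose a step makes $O(1)$ gated tests, applies a sparse affine map chosen by their outcomes, and then applies a gated map. Then one layer can perform one step per loop, at a constant-factor cost in size.*

### 5.3 SUBLEQ Instruction

**Lemma 5.3 (One Instruction per Loop, Informal Version of Lemma C.1).** *One layer with $O(S_1)$ parameters emulates either machine at one instruction per loop.*

*Proof sketch.* For $\mathsf V$, we store the current instruction, its operands and both possible next instructions. Ten tests determine the overflow, the branch, and which prefetched fields the write changes. Given these outcomes, the write and the next instruction are affine in the stored values. A single gated map then performs the write and all reads for the next step.

For $\mathsf H$ with short words, several words must share a neuron. We prefetch one step further and subtract directly on packed blocks, using a small table. ∎

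### 5.4 Packed Memory

**Lemma 5.4 (Packed Access, Informal Version of Lemma D.1).** *For $\mu\ge2$, one layer with $O(\mu)$ parameters reads and updates an array of $K$ cells of $e$ bits in $O(1+Ke/(\mu\log\mu))$ loops.*

### 5.5 Limits of Reading

**Lemma 5.5 (Sign Patterns, Informal Version of Lemma E.1).** *Any $Q$ ReLU networks of width $w$ and depth $\tau$ on a common input in $\mathbb R^w$ produce at most $Q^w(4w)^{2w\tau}$ patterns of output signs.*

The usual layer-by-layer count gives $(2Q)^{O(w\tau)}$. That is too weak for our purpose when $\log Q$ is much larger than $\log w$. We instead identify each sign pattern from the behavior of only $w$ of the networks.

## 6 DISCUSSION AND EXTENSION

### 6.1 Unfactored Weights

The one-layer parameter bound uses a factorization $W=AB$ with sparse factors. With two layers, no factorization is needed. In the notation of Lemma A.4, store $\xi=\xi^+-\xi^-$. The first layer computes $h=\mathsf{ReLU}(A_0\xi^+-A_0\xi^-+\mathbf b_0)$, and the second computes $\xi^\pm=\mathsf{ReLU}(\pm B_0h)$. This network has $O(S_L)$ nonzero weights and uses the same number of loops. The width bounds do not depend on how weights are stored.

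### 6.2 Precision and Constants

The state in [LSS+25] consists of bits, whereas ours consists of integers of $O(d+L\ell)$ bits. Some increase is necessary at the optimal width, because $w$ neurons that determine $M$ bits need $\Omega(M/w)$ bits each. For $L=1$ and $d=O(\log k)$, our precision is logarithmic and matches this bound.

The proofs in [LSS+25] also multiply activations, for example in their Lemmas A.1 and A.3. Our loop consists only of an affine map and a ReLU.

We have not optimized constants, and deferred branching makes them large. The size improvements are asymptotic.

### 6.3 Scope of the Lower Bound

Loading cell by cell prevents the loader from running the program in advance. The bound on the delay prevents the network from doing so. Beyond these two conditions, the memory may be represented in any way. We do not treat speeds above one instruction per layer.

## 7 CONCLUSION

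A looped ReLU computer needs only one layer and one loop per instruction. At $L$ layers per instruction, its optimal size is $\Theta(S_L)$. Neither a deeper loop body nor unlimited precision improves this by more than a constant factor. We leave open whether a linear-size network can execute two self-modifying instructions per layer.

## References

- [BCW26] O. Bournez, J. Cohen, A. Wurm. Iterated narrow networks: Turing completeness at width 4 on convex input spaces and the complexity of verification. arXiv:2611.02840.
- [BHLM19] P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
- [BMM98] P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.
- [GRS+23] A. Giannou, S. Rajput, J. Sohn, K. Lee, J. D. Lee, D. Papailiopoulos. Looped Transformers as programmable computers. *ICML*, 2023.
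- [HPY26] L. Huang, L. Pang, C. Ye. Optimal all-time approximation and width separation in fixed ReLU recurrences. arXiv:2612.30035.
- [Koi96] P. Koiran. VC dimension in circuit complexity. *CCC*, 1996.
- [LC26] E. Liang, M. Chen. How much can loops replace parameters? Sharp parameter–computation frontiers for looped neural networks. arXiv:2612.29078.
- [LMP17] N. Lynch, C. Musco, M. Parter. Neuro-RAM unit with applications to similarity testing and compression in spiking neural networks. *DISC*, 2017.
- [LSS+25] Y. Liang, Z. Sha, Z. Shi, Z. Song, Y. Zhou. Looped ReLU MLPs may be all you need as practical programmable computers. *AISTATS*, 2025. arXiv:2410.09375.
- [MP88] F. Mavaddat, B. Parhami. URISC: the ultimate reduced instruction set computer. *Int. J. Electrical Engineering Education*, 1988.
- [Nor26] C. C. Norton. Universal construction and exact self-reproduction in ternary McCulloch–Pitts networks. arXiv:2610.12251.
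- [PR93] R. Pollack, M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 1993.
- [SS95] H. Siegelmann, E. Sontag. On the computational power of neural nets. *JCSS*, 1995.
- [STE07] C. Soviani, O. Tardieu, S. Edwards. Optimizing sequential cycles through Shannon decomposition and retiming. *IEEE Trans. CAD*, 2007.
- [Tur26] M. K. Turkcan. Loom: a scalable analytical neural computer architecture. arXiv:2604.08816.

# Appendix

**Roadmap.** Section A develops gated maps and compiles them into one layer. Section B proves the branching lemma. Sections C and D give the constructions for bounded and large $L$. Section E proves the lower bound, and Section F assembles the main theorem.

## A READ, WRITE AND SUBTRACTION

In Sections A–D, all variables and all coefficients are integers.

**Definition A.1 (Cost and Flowcharts).** The *cost* of a gate is one plus the number of variables in it. The cost of a gated map is its number of inputs and outputs plus the costs of its gates.

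A *flowchart* has a vector $x$ of variables and finitely many nodes. Node $i$ has a gated map $G_i$, an affine form $u_i$ and two successors. A step at node $i$ chooses the successor according to whether $u_i(x)\ge0$, and then sets $x\leftarrow G_i(x)$. The cost of the flowchart is the sum of the costs of the $G_i$.

We use three rules.

- **(R1)** An affine form $v$ is the gate $v\,\mathbf 1[0\ge0]$. For constants $i<j$, we have $v\,\mathbf 1[i\le u<j]=v\,\mathbf 1[u-i\ge0]-v\,\mathbf 1[u-j\ge0]$. This includes equality tests.
- **(R2)** Replacing each variable of a gate by an affine form in $O(1)$ variables gives a gate. Its cost grows by a constant factor.
- **(R3)** Let $\eta$ be an affine form in $O(1)$ variables that is nonnegative on a finite set $X$. If $R>|u|$ on $X$, then
$$\mathbf 1[\eta=0]\cdot v\,\mathbf 1[u\ge0]=v\,\mathbf 1[u-R\eta\ge0]\quad\text{on }X.$$
So on $X$, multiplying a gated map by $\mathbf 1[\eta=0]$ gives a gated map, with a constant-factor increase in cost.

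If the map has cost $S$, and the coefficients and the points of $X$ have $\beta$ bits, then $R$ needs only $O(\beta+\log S)$ bits.

**Lemma A.2 (Simultaneous Write and Read).** *Assume the following.*

- *$Z$ is an array of $K$ variables, and $g\ge1$ is a constant.*
- *$j,\delta,z$ are variables, with $\delta=0$ whenever $j\notin[K]$.*
- *$Z'$ is obtained from $Z$ by adding $\delta$ to entry $j$.*

*Then $Z'$ and $Z'[\lfloor z/g\rfloor]$ are gated functions of $(Z,j,\delta,z)$ of cost $O(K)$. So is $\lfloor z/g\rfloor$ for $z\in[gK]$.*

*Proof.* Apply (R1) to the identities
$$Z'[i]=Z[i]+\delta\,\mathbf 1[j=i],\qquad \lfloor z/g\rfloor=\sum_{i=1}^{K-1}\mathbf 1[z\ge gi],$$
$$Z'[\lfloor z/g\rfloor]=\sum_{i\in[K]}Z[i]\,\mathbf 1[0\le z-gi<g]+\delta\,\mathbf 1[0\le z-gj<g].\qquad∎$$

**Lemma A.3 (Subtraction).** *If $u$ is a difference of two words, then*
$$\operatorname{wrap}(u)=u+2^d\,\mathbf 1[u<-2^{d-1}]-2^d\,\mathbf 1[u\ge2^{d-1}],$$
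$$\mathbf 1[\operatorname{wrap}(u)\le0]=\mathbf 1[-2^{d-1}\le u\le0]+\mathbf 1[u\ge2^{d-1}].$$

*Proof.* We have $|u|<2^d$. If $u<-2^{d-1}$, then $u+2^d$ is a positive word. If $u\ge2^{d-1}$, then $u-2^d$ is a negative word. Otherwise $u$ is itself a word. ∎

**Lemma A.4 (Flowcharts, Formal Version of Lemma 5.1).** *Assume the following.*

- *A flowchart of cost $S$ starts at a fixed node, with $x$ in a given set of initial values.*
- *Its coefficients and all reachable values of its variables have at most $\beta$ bits.*

*Then there is a layer with $O(S)$ parameters, whose initial state is affine in the initial $x$, such that a fixed linear map of its state after $t$ loops gives $x$ after $t$ steps. Its weights and activations are integers of $O(\beta+\log S)$ bits.*

*Proof.* **Step 1: Absorb the control flow.** Let $y$ be the one-hot vector of the current node. Let $X$ be the finite set of reachable pairs $\xi=(x,y)$.

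The next $x$ is $\sum_i\mathbf 1[y_i=1]\,G_i(x)$. Node $i$ contributes $\mathbf 1[y_i=1]\,\mathbf 1[u_i\ge0]$ and $\mathbf 1[y_i=1]\,\mathbf 1[-u_i-1\ge0]$ to the entries of the next $y$ at its two successors. By (R3) with $\eta=1-y_i$, one step agrees on $X$ with a gated map $\Gamma$ of cost $O(S)$.

**Step 2: Replace gates by ReLUs.** For a gate of $\Gamma$, take an integer $R\ge1$ with $|v|\le R$ on $X$. Then
$$v\,\mathbf 1[u\ge0]=\mathsf{ReLU}\big(R(2u+1)+v\big)-\mathsf{ReLU}\big(R(2u+1)\big)\quad\text{on }X.$$
Indeed, both arguments are nonnegative if $u\ge0$, and both are nonpositive if $u\le-1$. Hence $\Gamma(\xi)=B_0\,\mathsf{ReLU}(A_0\xi+\mathbf b_0)$ on $X$, where $A_0$ and $B_0$ have $O(S)$ rows, columns and nonzero entries.

**Step 3: Close the loop.** Put
$$A=\begin{bmatrix}A_0\\0\end{bmatrix},\qquad \mathbf b=\begin{bmatrix}\mathbf b_0\\0\end{bmatrix},\qquad B=\begin{bmatrix}B_0&I\end{bmatrix},\qquad h_0=\begin{bmatrix}0\\ \xi_0\end{bmatrix},$$
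and let $h_{t+1}=\mathsf{ReLU}(ABh_t+\mathbf b)$. Then $Bh_0=\xi_0$. If $Bh_t=\xi_t$, then $Bh_{t+1}=\Gamma(\xi_t)=\xi_{t+1}$. All numbers introduced have $O(\beta+\log S)$ bits. ∎

## B CONDITIONAL BRANCHING

**Lemma B.1 (Deferred Branching, Formal Version of Lemma 5.2).** *Assume the following.*

- *$X$ is a finite set of integer vectors, and $F:X\to X$.*
- *$T$ and $G$ are gated maps of cost $O(S)$, with $T(X)\subseteq\{0,1\}^s$ and $s=O(1)$.*
- *For each $h\in\{0,1\}^s$, $\Lambda_h$ is an affine map in which each output involves $O(1)$ variables.*
- *$F(x)=G(\Lambda_{T(x)}(x))$ for all $x\in X$.*

*Then there are a gated map $\widehat G$ of cost $O(S)$, a map $\iota$ that makes $O(1)$ copies of $x$ and appends zeros, and a coordinate projection $\pi$, such that*
$$\pi\big(\widehat G^{\,t+1}(\iota(x))\big)=F^t(x)\qquad\text{for all }x\in X,\ t\ge0.$$
*If the given coefficients and the points of $X$ have $\beta$ bits, then the coefficients of $\widehat G$ and these iterates have $O(\beta+\log S)$ bits.*

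*Proof.* **Step 1: Keep one candidate per outcome.** The new state consists of a selector $\sigma\in\{0,1\}^s$, a candidate $z_\rho$ for each $\rho\in\{0,1\}^s$, and an output $y$. Let
$$Y=X\cup\{G(\Lambda_h(x)):x\in X,\ h\in\{0,1\}^s\}.$$
Let $\widehat X$ be the finite set of states with all $z_\rho\in Y$, with $z_\sigma\in X$, and with $y\in X\cup\{0\}$. Define the update
$$\sigma'=\sum_\rho\mathbf 1[\sigma=\rho]\,T(z_\rho),\qquad z'_h=\sum_\rho\mathbf 1[\sigma=\rho]\,G(\Lambda_h(z_\rho)),\qquad y'=\sum_\rho\mathbf 1[\sigma=\rho]\,z_\rho.$$

**Step 2: The update is gated.** Each $G\circ\Lambda_h$ is gated of cost $O(S)$ by (R2). For fixed $\rho$, the Hamming distance from $\sigma$ to $\rho$ is affine in $\sigma$ and nonnegative on $\widehat X$. By (R3), the update agrees on $\widehat X$ with a gated map $\widehat G$. The three formulas have $O(4^s)=O(1)$ summands in total, so the cost is $O(S)$.

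**Step 3: Correctness.** Suppose $z_\sigma=x\in X$. Then $\sigma'=T(x)$, $y'=x$, and $z'_h=G(\Lambda_h(x))$ for every $h$. In particular $z'_{\sigma'}=F(x)$, and the new state lies in $\widehat X$.

Let $\iota(x)$ set $\sigma=0$, $y=0$ and every $z_\rho=x$. Let $\pi$ return $y$. The identity follows by induction on $t$. The bit bound follows from the definition of $Y$ and the bound on $R$ in (R3). ∎

## C SUBLEQ

**Lemma C.1 (One Instruction per Loop, Formal Version of Lemma 5.3).** *For either machine and every integer $L\ge1$, a layer with $O(LS_1)$ parameters emulates the machine with $L$ loops per instruction and delay at most 3. Its weights and activations are integers of $O(d+\ell+\log L)$ bits.*

For each machine, we extend a configuration $C$ to a vector $x(C)$ that contains it. We apply Lemma B.1 with $X=\{x(C):C\text{ reachable}\}$ and $F(x(C))=x(C')$. Primes denote values after one machine step. For outcomes $h$ that never occur, we set $\Lambda_h=0$.

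*Proof for $\mathsf V$.* Since $d\ge\log k$ and $\varphi(k\log k)=\Omega(k)$, we have $S_1=\Theta(k)$.

**Step 1: Prefetch.** Let $x(C)$ consist of $p$, the array $D$, the current instruction $(a,b,c)$, and eight more coordinates:
$$D[a],\qquad D[b],\qquad D[c+i]\ \ (i\in[3]),\qquad D[p+3+i]\ \ (i\in[3]). \tag{2}$$

**Step 2: Test.** The difference $u=D[b]-D[a]$ is a difference of two coordinates of $x(C)$. Let $T$ output the indicators of the ten conditions
$$u\ge-2^{d-1},\quad u\ge1,\quad u\ge2^{d-1},\quad b\in[k],\quad b=c+i\ \ (i\in[3]),\quad b=p+3+i\ \ (i\in[3]).$$
This map is gated by (R1).

**Step 3: Apply an affine map.** Fix the outcome $h$. By Lemma A.3, $h$ determines both the constant $v-u$ and the branch. Let $\delta=v-D[b]$ if $b\in[k]$, and $\delta=0$ otherwise. Then $\delta$ and $p'\in\{c,p+3\}$ are affine in $O(1)$ coordinates. The fields of the next instruction are
$$D'[p'+i]=D[p'+i]+\delta\,\mathbf 1[b=p'+i],\qquad i\in[3].$$
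The first term is a coordinate from (2), and $h$ determines the indicator. Thus $\Lambda_h(x)=(p',a',b',c',D,b,\delta)$ has the form required by Lemma B.1.

**Step 4: Write and read.** Let $G$ copy $p',a',b',c'$. Let it also output $D'$ and the entries of $D'$ at the eight addresses $a'$, $b'$, $c'+i$ and $p'+3+i$. By Lemma A.2 with $g=1$, this is a gated map of cost $O(k)$. Its output is $x(C')$.

**Step 5: Start and repeat.** The initial extended state is
$$x(C_0)=G(0,D[0],D[1],D[2],D,0,0).$$
So one flowchart node computes $\iota(x(C_0))$ from the initial array. Follow it by a cycle consisting of one node that applies $\widehat G$ and $L-1$ idle nodes.

After $2+tL$ steps, $\widehat G$ has been applied $t+1$ times, so $\pi$ returns $x(C_t)$. The flowchart has cost $O(Lk)$ and uses numbers of $O(d+\ell)$ bits. Lemma A.4 gives the layer. ∎

*Proof for $\mathsf H$.* Let $g=\max\{1,\lfloor(\log k)/(4d)\rfloor\}$. Let $Z$ be the $g$-packing of $D$, with $K=\lceil k/g\rceil$ blocks.

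We first check that $K+m=O(S_1)$. If $d\ge\log k$, then $\Phi_1(k,d)=\Theta(k)$. Otherwise $\Phi_1(k,d)=\Theta(kd/\log k)$, and $g\ge(\log k)/(8d)$. In both cases $K=O(\Phi_1(k,d))$. Also $\Phi_1(m,\ell)=\Theta(m)$, since $\ell\ge\log m$.

**Step 1: Prefetch.** For binary strings $\omega$, define $p_\varnothing=p$, $p_{\omega0}=p_\omega+1$ and $p_{\omega1}=P_c[p_\omega]$. Let $x(C)$ consist of the program arrays, $Z$, and the following records.

- For $|\omega|\le2$, the instruction record is $I_\omega=(p_\omega,P_a[p_\omega],P_b[p_\omega],P_c[p_\omega])$.
- For $|\omega|\le1$, the operand record is $O_\omega=(j_a,Z[j_a],j_b,Z[j_b])$. Here $j_a=\lfloor P_a[p_\omega]/g\rfloor$ and $j_b=\lfloor P_b[p_\omega]/g\rfloor$.
- The result record is $(\delta,\chi)$. Here $\chi=\mathbf 1[v\le0]$ is the branch flag of the current instruction, and $\delta$ is the amount that this instruction adds to the block containing $D[b]$.

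Write $j^*$ for the index of that block. It is a coordinate of $O_\varnothing$.

**Step 2: Three gated operations.**

(i) The records $I_{\omega0}$ and $I_{\omega1}$ are gated functions of $I_\omega$ and the program arrays, of cost $O(m)$. This is Lemma A.2 with no write.

(ii) Given an instruction record, $Z$, and a pending write $(j^*,\delta)$, the operand record with respect to the updated blocks is gated, of cost $O(K)$. This is Lemma A.2 with group size $g$.

(iii) The result record is a gated function of $I_\varnothing$ and $O_\varnothing$, of cost $O(K)$. For $g=1$ this follows from Lemma A.3.

To prove (iii) for $g\ge2$, note that the result depends only on the two blocks and on the positions $i_a=a-gj_a$ and $i_b=b-gj_b$ in $[g]$. These four numbers are determined by the affine form
$$\nu=Z[j_a]+2^{gd}Z[j_b]+4^{gd}(i_a+g\,i_b)\in[g^24^{gd}].$$
Any integer function of $\nu$ has the form $\sum_r\alpha_r\mathbf 1[\nu=r]$ with constants $\alpha_r$. Since $gd\le(\log k)/4$, this sum has at most $g^2\sqrt k=O(k/g)$ terms.

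**Step 3: Test and apply an affine map.** Let $T$ output five bits. One is $\chi$. The other four indicate which of the block indices in $O_0$ and $O_1$ equal $j^*$.

We have $p'_\omega=p_{\chi\omega}$, so $I'_\omega=I_{\chi\omega}$ for $|\omega|\le1$. The record $O'_\varnothing$ is $O_\chi$ with $\delta$ added to each stored block whose index is $j^*$. For a fixed outcome $h$, every entry of these records is affine in at most two coordinates. Let $\Lambda_h$ output these records, the program arrays, $Z$, $j^*$ and $\delta$.

**Step 4: Complete the state.** Let $G$ copy the program arrays and the records from Step 3. In parallel, let it compute:

- $Z'$, by Lemma A.2;
- $I'_\omega$ for $|\omega|=2$, by (i);
- $O'_0$ and $O'_1$, by (ii);
- $(\delta',\chi')$, by (iii).

Each computation uses only outputs of $\Lambda_h$. Hence $G$ is gated of cost $O(K+m)$, and it outputs $x(C')$.

**Step 5: Start and repeat.** Initially $p=0$, so $Z$ and $I_\varnothing$ are affine in the initial arrays. A first node computes $I_0$, $I_1$ and $O_\varnothing$, with no pending write. A second node computes the remaining records and applies $\iota$. Then follows the same cycle as for $\mathsf V$. After $3+tL$ steps, $\pi$ returns $x(C_t)$.

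Blocks have $gd\le\max\{d,\ell\}$ bits, so all numbers in the flowchart have $O(d+\ell)$ bits. Lemma A.4 gives the layer. ∎

## D PACKED MEMORY

**Lemma D.1 (Packed Access, Formal Version of Lemma 5.4).** *Assume the following.*

- *$\mu\ge2$ is an integer, and $Z$ is the $g$-packing of $K$ cells of $e$ bits, with $g=\lceil K/\mu\rceil$.*
- *The variables $i$ and $\delta$ satisfy $i\in[K]$ and $\operatorname{code}(i)+\delta\in[2^e]$.*

*Then a flowchart with $O(1)$ nodes and cost $O(\min\{K,\mu\})$ returns $\operatorname{code}(i)$ and adds $\delta$ to cell $i$. It takes $O(1+Ke/(\mu\log\mu))$ steps and uses numbers of $O(ge+\log K)$ bits.*

*Proof.* If $\mu\ge K$, then $g=1$ and Lemma A.2 suffices. So assume $\mu<K$. There are at most $\mu$ blocks, each of $\lambda=ge\le2Ke/\mu$ bits. Put $\kappa=\min\{\lambda,\lfloor\log\mu\rfloor\}$.

**Step 1: Rotate by a few bits.** For $z\in[2^\lambda]$ and $1\le r\le\kappa$, the leading $r$ bits of $z$ form the number
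$$q_r(z)=\sum_{j=1}^{2^r-1}\mathbf 1[z\ge j2^{\lambda-r}].$$
The cyclic left rotation of $z$ by $r$ bits is $2^rz-(2^\lambda-1)q_r(z)$. Both functions are gated, of cost $O(2^r)$.

**Step 2: Rotate by any amount.** For $0\le u\le\lambda$, define $\operatorname{Rotate}(u)$ as follows. Set $y=0$, and repeat two assignments while $u\ge1$.

The first sets $s_r=\mathbf 1[u=r]$ for $1\le r<\kappa$, and $s_\kappa=\mathbf 1[u\ge\kappa]$. The second sets
$$(z,y,u)\leftarrow\sum_{r=1}^{\kappa}\mathbf 1[s_r=1]\,\Big(2^rz-(2^\lambda-1)q_r(z),\ \ 2^ry+q_r(z),\ \ u-r\Big).$$
By (R3), this is gated, of cost $O(\sum_{r\le\kappa}2^r)=O(\mu)$.

Each round rotates $z$ by $\min\{u,\kappa\}$ bits and appends those bits to $y$. After $O(1+\lambda/\kappa)$ steps, $z$ has been rotated by the requested amount, and $y$ holds that many leading bits of the original $z$.

**Step 3: Access the cell.** Using Lemma A.2, compute $j=\lfloor i/g\rfloor$ and $z=Z[j]$, and save a copy $z_0$ of $z$. Put $o=e(i-gj)$.

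Call $\operatorname{Rotate}(o)$ and then $\operatorname{Rotate}(e)$. Now $y=\operatorname{code}(i)$, and this code occupies the lowest $e$ bits of $z$. Save $y$ and add $\delta$ to $z$. By assumption, no other bits change.

Call $\operatorname{Rotate}(\lambda-o-e)$ to complete a full rotation, and add $z-z_0$ to $Z[j]$. The total number of steps is $O(1+\lambda/\kappa)=O(1+Ke/(\mu\log\mu))$. ∎

**Lemma D.2 (Emulation for Large $L$).** *There is an absolute constant $L_0$ with the following property. For either machine and every integer $L\ge L_0$, a layer with $O(S_L)$ parameters emulates the machine with $L$ loops per instruction and delay $0$. Its weights and activations are integers of $O(d+L\ell)$ bits.*

*Proof.* **Step 1: Choose the packings.** Let $c_0\ge1$ be a constant, to be fixed below. For each array, with $K$ cells of $e$ bits, apply Lemma D.1 with $\mu=\lceil c_0\,\varphi(Ke/L)\rceil$. By (1),
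$$\frac{Ke}{\mu\log\mu}\le\frac{3L}{c_0}. \tag{3}$$

**Step 2: Execute an instruction.** An instruction needs at most six accesses: three to fetch it, two to read the operands, and one to add $v-D[b]$ to $D[b]$. Reads use $\delta=0$. Range checks, the subtraction of Lemma A.3 and the update of $p$ take $O(1)$ further nodes.

By (3), the instruction takes at most $c_1(1+L/c_0)$ steps, where $c_1\ge1$ does not depend on $c_0$. Set $c_0=2c_1$ and $L_0=2c_1+2$. For $L\ge L_0$, the instruction then takes at most $L-1$ steps.

**Step 3: Keep time.** Add a clock $\zeta$, initially $0$. Every node updates it by $\zeta\leftarrow\zeta+1-L\,\mathbf 1[\zeta\ge L-1]$. After an instruction, the flowchart enters a waiting node. This node goes to the start node if $\zeta\ge L-1$, and to itself otherwise. Each instruction now takes exactly $L$ steps.

**Step 4: Count.** The flowchart has $O(1)$ nodes. Each array contributes $O(\min\{K,\mu\})=O(\Phi_L(K,e))$ to the cost, so the total is $O(S_L)$.

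If $\mu\ge K$, blocks have $e$ bits. Otherwise, (3) shows that they have at most $2Ke/\mu=O(L\ell)$ bits. Scratch variables start at zero and are reinitialized whenever they are reused, so their bounds hold at all times. Lemma A.4 gives the layer. ∎

## E LOWER BOUND

In this section, weights and states are arbitrary reals. A *$(w,\tau)$-network* is a composition of $\tau\ge1$ layers of width $w$, followed by an affine functional.

We use the classical fact that $H$ hyperplanes cut $\mathbb R^w$ into at most $\sum_{i\le w}\binom Hi$ open regions. The same sum bounds the number of vectors $(\mathbf 1[u_j(x)>0])_j$ for $H$ affine functions $u_j$. To see this, choose one point for each vector and subtract a small positive constant from every $u_j$. The chosen points then lie in distinct open regions. For $H\le w^2$, the sum is at most $(3w)^w$.

**Lemma E.1 (Sign Patterns, Formal Version of Lemma 5.5).** *Assume the following.*

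- *$f_1,\dots,f_Q$ are $(w,\tau)$-networks.*
- *$\Sigma$ is the set of $s\in\{\pm1\}^Q$ for which some $x\in\mathbb R^w$ satisfies $s_qf_q(x)>0$ for all $q$.*

*Then $|\Sigma|\le Q^w(4w)^{2w\tau}$.*

*Proof.* The *activation pattern* of a network at $x$ records which preactivations are positive. To *freeze* a pattern, replace each active ReLU by the identity and every other ReLU by zero. In a frozen network, all preactivations and the output are affine functions of $x$.

**Step 1: Count patterns of at most $w$ networks.** Fix at most $w$ of the networks. Given their joint pattern in the earlier layers, their preactivations in the next layer agree with at most $w^2$ fixed affine functions. The pattern therefore extends in at most $(3w)^w$ ways. So these networks have at most $(3w)^{w\tau}$ joint activation patterns.

**Step 2: Assign a point to each sign vector.** For each $s\in\Sigma$, choose a witness $x_s$. Choose one $\gamma>0$ such that $s_qf_q(x_s)\ge\gamma$ for all $s$ and $q$.

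Freeze all the networks at $x_s$. Let $\Pi_s$ be the closed polyhedron defined by these constraints:

- Each active neuron has frozen preactivation at least $0$.
- Each inactive neuron has frozen preactivation at most $0$.
- For each $q$, $s_q$ times the frozen output of $f_q$ is at least $\gamma$.

This polyhedron contains $x_s$. By induction on the layers, the frozen and true networks agree on it. Thus every point of $\Pi_s$ has sign vector $s$.

Let $y_s$ be the point of $\Pi_s$ with least Euclidean norm. The points $y_s$ are distinct for distinct $s$.

**Step 3: Describe the point by at most $w$ constraints.** Let $U$ be the affine subspace on which all constraints that are tight at $y_s$ hold with equality. If none is tight, take $U=\mathbb R^w$.

The point $y_s$ is the least-norm point of $U$. Otherwise, a small move toward that point would stay in $\Pi_s$ and reduce the norm. Since $U$ is a nonempty affine subspace of $\mathbb R^w$, at most $w$ of the tight equations define it.

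Label each constraint by its network together with its neuron, or together with $s_q$ if it is an output constraint. There are $Q(w\tau+2)$ labels. The labels of the chosen equations, and the joint activation pattern at $x_s$ of the networks they name, determine these equations. They therefore determine $U$, then $y_s$, and then $s$.

**Step 4: Count descriptions.** At most $w$ networks are named, so Step 1 gives
$$|\Sigma|\le\big(Q(w\tau+2)+1\big)^w(3w)^{w\tau}\le(4Qw\tau)^w(3w)^{w\tau}.$$
The claim follows from $4w\tau\le(4w)^\tau$. ∎

**Lemma E.2 (Storing a Table).** *Assume the following.*

- *$K\ge1$ and $J\ge2$ are integers, and $f_{i,\theta}$ is a $(w,\tau)$-network for each $i\in[K]$ and $\theta\in[J]$.*
- *For each $v\in[J]^K$, there is a point $x_v$ such that $f_{i,\theta}(x_v)$ is positive if $v_i>\theta$ and negative otherwise.*

*Then $w\ge\Phi_\tau(K,\log J)/15$.*

*Proof.* Put $N=K\log J$, so that $N\ge K$. Distinct tables give distinct sign vectors. Lemma E.1 with $Q=KJ$ yields
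$$N\le w\log J+w\log K+2w\tau\log(4w).$$
One of the three terms is at least $N/3$.

- If it is the first, then $w\ge K/3$.
- If it is the second, then $w\ge N/(3\log(N+4))\ge\varphi(N)/15\ge\varphi(N/\tau)/15$.
- If it is the third, then $\varphi(N/\tau)\le\varphi(6w\log(4w))\le6w+2\le8w$. ∎

**Lemma E.3 (Width of a Tracker).** *A looped ReLU-MLP that tracks either machine with $L$ layers per instruction and delay $\Delta$ has width $w=\Omega(S_{L+\Delta})$.*

*Proof.* We place a table $v$ in some cells and a query $(i,\theta)$ in others, and fix all remaining cells. Because the state is loaded cell by cell, it has the form $x_v+y_{i,\theta}$.

Running $\tau$ layers from $x+y_{i,\theta}$ and applying $\operatorname{out}$ is a $(w,\tau)$-network in $x$, since $y_{i,\theta}$ can be absorbed into the first bias. Call this network $F_{i,\theta}$.

**Step 1: Data memory.** Let $J=2^{d-1}$ and $\tau=\Delta+L$.

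In $\mathsf H$, store $v_i\in[J]$ in $D[i]$ for $1\le i<k$. The query sets $D[0]=\theta$ and makes instruction $0$ equal to $(0,i,0)$.

In $\mathsf V$, store $v_i\in[J]$ in $D[i]$ for $4\le i<k$. The query sets the first four cells to $(3,i,0,\theta)$.

In both machines, the first step computes $v_i-\theta$ without overflow. Thus $p_1\ge1$ if $v_i>\theta$, and $p_1=0$ otherwise. Apply Lemma E.2 to $f_{i,\theta}=F_{i,\theta}-1/2$. The table has at least $k/2$ entries, and $\log J\ge d/2$. Hence
$$w=\Omega(\Phi_{L+\Delta}(k,d)).$$
This completes the proof for $\mathsf V$.

**Step 2: Program memory.** In $\mathsf H$, let $J=m$ and $\tau=\Delta+2L$. For $1\le i\le m-2$, let instruction $i$ be $(0,0,v_i)$. The query makes instruction $0$ equal to $(0,0,i)$.

An instruction with $a=b$ always jumps, so $p_2=v_i$. Lemma E.2 with $f_{i,\theta}=F_{i,\theta}-\theta-1/2$ gives
$$w=\Omega(\Phi_{L+\Delta}(m,\log m)).$$

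**Step 3: Combine the bounds.** If $k\le m^2$, then $\ell=O(\log m)$, and Step 2 gives $w=\Omega(\Phi_{L+\Delta}(m,\ell))$. If $k>m^2$, then $m\le k$ and $m\ell=O(k)$, so $\Phi_{L+\Delta}(m,\ell)=O(\Phi_{L+\Delta}(k,d))$. In both cases, Step 1 completes the bound $w=\Omega(S_{L+\Delta})$. ∎

## F ONE LOOPED LAYER AS AN OPTIMAL PROGRAMMABLE COMPUTER

**Theorem F.1 (Optimal Looped Computer, Formal Version of Theorem 4.1).** *Assume the following.*

- *The machine is $\mathsf H(k,m,d)$ or $\mathsf V(k,d)$ from Definition 3.1.*
- *$L\ge1$ is an integer, and $S_L$ is as in Section 4.*

*Then the following hold, with absolute implied constants.*

1. *A one-layer ReLU-MLP with width and parameter count $O(S_L)$ emulates the machine with $L$ loops per instruction and delay at most 3. Its weights do not depend on the program or the data. All weights and activations are integers of $O(d+L\ell)$ bits.*
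2. *Every looped ReLU-MLP, of any depth and with arbitrary real weights, that tracks the machine with $L$ layers per instruction and delay $\Delta$ has width and parameter count $\Omega(S_{L+\Delta})$. For $\Delta=O(L)$, this is $\Omega(S_L)$.*

*Proof.* **Step 1: Upper bound.** For $L\ge L_0$, use Lemma D.2. For $L<L_0$, use Lemma C.1. Since $L_0$ is an absolute constant, $LS_1=O(S_L)$ in this range.

**Step 2: Lower bound.** Lemma E.3 bounds the width, and the parameter count is at least the width. Changing $L$ by a constant factor changes $S_L$ by at most a constant factor. ∎

*Proof of Corollary 4.2.* By definition, $S_1\le k+m$ and $S_d\le\varphi(k)+m$. The latter is $O(n/\log n)$, because $k\le n$ and $m\le n/(3\log n)$.

Now let $d=O(\log k)$. Monotonicity of $\varphi$ gives $S_L\le2\varphi(M/L)$. For the reverse inequality there are two cases.

Suppose the machine is $\mathsf V$, or $kd\ge m\ell$. Then $M=O(kd)$ and $\varphi(kd/L)\le\varphi(kd)=O(k)$. Hence $\Phi_L(k,d)=\Omega(\varphi(M/L))$.

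Otherwise $M=O(m\ell)$ and $\max\{k,m\}\le m\ell$. The second inequality gives $\ell\le\log m+\log\ell+1$, so $\ell=O(\log m)$. Then $\varphi(m\ell/L)=O(m)$, and $\Phi_L(m,\ell)=\Omega(\varphi(M/L))$. ∎
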